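# Paced Team Orchestration via Supervisor Networks: Exact Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum potential team games in which self-interested agents learn about other teams only through a network of supervisors. The known guarantee for the distributed team-orchestrating algorithm (DTOA) is asymptotic. It leaves a team-Nash gap (TNG) of $\tau\log|\mathcal A|$ at temperature $\tau$, and a further term when agents revise independently. We remove both terms without lowering the temperature or changing the agents' response rule. In *paced* DTOA, supervisors supply recency-weighted beliefs and let a team revise less often at joint actions that it has played frequently. For every fixed $\tau>0$, the TNG tends to zero almost surely. The expected TNG of the empirical play after $k$ rounds is $O(k^{-1/3})$, or $O(k^{-1/4})$ with independent revisions, even if the communication windows grow like $k^{1/3}$. We prove that $k^{-1/3}$ is the best worst-case rate available to supervisors that do not know the utilities. Under Byzantine misreporting, the honest TNG tends to zero with probability one.

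**Index Terms:** Team games, distributed learning, convergence rate, lower bound, Byzantine resilience.

## I. Introduction

Many multi-agent systems consist of competing teams whose members pursue their own utilities. A team-Nash equilibrium (TNE) describes the outcome when each team nevertheless acts as one player. Whether simple individual behavior leads to this outcome, and how quickly, is a basic question about such systems.

Dönmez, Arslantas, and Sayin [2] introduced team fictitious play (team-FP) and showed that it approaches an approximate TNE in zero-sum potential team games (ZSPTGs). Zhu et al. [1] replaced direct observation of opponents by a supervisor network. Their main result [1, Theorem 2] is that, almost surely,

$$
\limsup_{k\to\infty}TNG(\pi_k^s)\le
\begin{cases}
\tau\log|\mathcal A| & \text{for DTOA},\\
\tau\log|\mathcal A|+|\mathcal T|^2\,\overline\phi\,\Lambda(\delta,\varepsilon_\phi) & \text{for iDTOA}.
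\end{cases}
\tag{1}
$$

Here $\pi_k^s$ is supervisor $s$'s estimate of the average play and $\mathcal A$ is the set of action profiles. In iDTOA the agents revise independently with probability $\delta$, and $\Lambda$ accounts for simultaneous revisions.

The bound (1) gives no rate, and its first term reflects a real bias of DTOA (Remark 1). Lowering $\tau$ reduces this bias at a high price. A team changes one action at a time, so it may have to pass through poor joint actions to move between good ones. This takes time exponential in $1/\tau$.

We therefore keep $\tau$ fixed and control *when* agents revise. A team then passes through poor joint actions quickly and stays at good ones for a long time. The supervisors can find suitable holding times from the reported actions alone.

Our contributions are the following.

- We introduce paced DTOA (P-DTOA) and its independent version (P-iDTOA). We bound their belief-estimation errors when the communication windows grow like $k^{1/3}$ (Theorem 1).
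- We replace both right-hand sides of (1) by zero, for every $\tau>0$. For empirical averages we obtain the rates $k^{-1/3}$ and $k^{-1/4}$, uniformly over games of given size and payoff range (Theorem 2).
- We prove a matching $\Omega(k^{-1/3})$ lower bound for every utility-blind way of scheduling revisions and supplying beliefs. Even adaptively chosen temperatures can gain at most a logarithmic factor (Theorem 3).
- We obtain a vanishing honest TNG with probability one under Byzantine misreporting (Theorem 4).

Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithm and the upper and lower bounds. Section V treats Byzantine teams, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

**Learning in team games.** The closest results are (1) and its full-observation counterpart [2, Theorem 4.2]. The authors of [2] mention exact convergence as a possible extension and list the absence of a rate as a limitation. When each player is a single agent, Faizal, Ozdaglar, and Wainwright [3] prove polynomial bounds for smoothed best-response dynamics by tying the temperature to the target accuracy. Such a player can reach any action in one step, so the obstacle described above does not arise.

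**Log-linear learning.** Against fixed opponents, team-FP is log-linear learning [4]. Its slow mixing at low temperature is the phenomenon behind logarithmic cooling in simulated annealing [5]. For one team, Maddux, Ouhamma, and Kamgarpour [6] bound the time until the expected potential is $\varepsilon$-optimal. Their bound is a power of $1/\varepsilon$ with exponent of order $1/\max\{\varepsilon,\Delta\}$, where $\Delta$ separates the two largest potential values. Shah and Shin [7] and Borowski and Marden [8] use state-dependent revision rates to speed up games with interchangeable agents.

Our revision rates are instead learned from past play. They give time-averaged accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ rounds, with no gap or symmetry assumption, against opponents who also learn.

**Moving references and proof techniques.** Removing the bias of a fixed regularizer by moving a reference strategy is an idea of Perolat et al. [9], also used by Sokota et al. [10]. Our holding weights act as such a reference, although no agent samples from it or responds to it. Adapting a chain's weights to its occupation history is familiar from Wang–Landau sampling [11]. Our proofs use the Poisson-equation method [12], a logarithmic potential for averaging updates as in Soft-Bayes [13], and a support-growth argument for consensus [14]. The lower bound adapts the $T^{2/3}$ regret argument from partial monitoring [15].

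## III. Problem Formulation

### A. Zero-Sum Potential Team Games

The agents are partitioned into teams $\mathcal I^m$, $m\in\mathcal T$. Agent $i$ has a finite action set $\mathcal A^i$ and a utility $u^i$ on $\mathcal A=\prod_i\mathcal A^i$. Team $m$ has joint action set $\underline{\mathcal A}^m=\prod_{i\in\mathcal I^m}\mathcal A^i$, of size $N_m$. Functions on $\mathcal A$ are extended multilinearly to profiles $x\in\prod_m\Delta(\underline{\mathcal A}^m)$. We write $e_a$ for the point mass at $a$. Products, powers, and logarithms of vectors are taken coordinatewise.

**Definition 1 (ZSPTG [2]).** The game is a ZSPTG if there are potentials $\phi^m$ with the following properties.

1. A unilateral change of action by $i\in\mathcal I^m$ changes $u^i$ and $\phi^m$ by the same amount.
2. $\sum_m\phi^m=0$.
3. $\phi^m=\sum_{l\ne m}\phi^{ml}$ and $u^i=\sum_{l\ne m}u^{il}$ for $i\in\mathcal I^m$, where the summands are functions on $\underline{\mathcal A}^m\times\underline{\mathcal A}^l$.

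Throughout, $\overline\phi$ is an upper bound on all $|\phi^{ml}|$.

**Definition 2 (Team-Nash gap).** Let $TNG^m(x)=\max_b\phi^m(b,x^{-m})-\phi^m(x)$ and $TNG=\sum_m TNG^m$. A TNE is a profile with zero TNG.

By the zero-sum property,

$$
TNG(x)=\sum_m\max_{b\in\underline{\mathcal A}^m}\phi^m(b,x^{-m}).
\tag{2}
$$

Separability makes each $\phi^m(b,x^{-m})$ linear in $x$. Hence the TNG is convex and Lipschitz.

**Definition 3 (Smoothed best response).** For a function $f$ on a finite set, $br_\tau(f)$ is the distribution proportional to $e^{f/\tau}$.

### B. The Supervisor Network

An agent knows its own utility and sees its own team's actions. Each team reports its joint action $a_k^m$ to the members of a finite set $\mathcal S$ that supervise it. Supervisors know no utilities. Starting from a common $\pi_0^m$, the supervisors of team $m$ hold $\pi_k^{m,s}=\pi_k^m$, where

$$
\pi_{k+1}^m=(1-\alpha_k)\pi_k^m+\alpha_k e_{a_k^m}.
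\tag{3}
$$

Every other supervisor $s$ tracks such a quantity by averaging over its neighborhood $\mathcal N_k^s$ in an undirected graph $G_k$:

$$
v_{k+1}^s=\frac1{|\mathcal N_k^s|}\sum_{s'\in\mathcal N_k^s}v_k^{s'}.
\tag{4}
$$

We take $s\in\mathcal N_k^s$, as the proof of [1, Lemma 3] also does, and write $\pi_k^s=(\pi_k^{m,s})_m$. For $\alpha_k=1/(k+1)$ and $k\ge1$, the profile $\pi_k$ is the empirical play $\bar\pi_k$, given by $\bar\pi_k^m=\frac1k\sum_{j<k}e_{a_j^m}$.

In each round of DTOA, one random agent per team draws a smoothed best response to its teammates' actions and to $\pi_k^{-m,s}$.

**Remark 1.** Exact convergence requires a change to DTOA. Suppose that one agent has $N\ge2$ actions, one paying $\tau\log N$ and the others $0$, and faces a team with a single action. Under DTOA its actions are i.i.d., and the TNG tends to $\frac{N-1}{2N-1}\tau\log N\ge\frac13\tau\log|\mathcal A|$.

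**Problem 1.** Can supervisors that know no utilities drive the TNG to zero at a fixed temperature, and what is the best possible rate?

**Assumption 1.** Each team has a supervisor.

**Assumption 2.** There are $B\ge1$ and rounds $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le B(t_j+3)^{1/3}$ such that the union of the graphs $G_k$ over each window $[t_j,t_{j+1})$ is connected.

**Assumption 3.** The step sizes satisfy $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$, and $\alpha_k-\alpha_{k+1}\ge\alpha_k\alpha_{k+1}$.

These conditions follow from the assumptions of [1, Theorem 2], where the windows have bounded length.

### C. Byzantine Attack

In Section V, the teams split into an honest set $\mathcal H$ and a Byzantine set $\mathcal B$. Honest teams follow the algorithm and report truthfully. Byzantine teams act arbitrarily and may misreport. Supervisors can run noisy checks on the reports. Following [1], performance is measured by $TNG_{\mathcal H}=\sum_{m\in\mathcal H}TNG^m$, evaluated at the supervisors' beliefs.

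**Problem 2.** Can the honest TNG be driven to zero with probability one?

## IV. Paced Distributed Team-Orchestrating Algorithm

### A. Algorithm Design

Let $\theta=1/3$ for P-DTOA and $\theta=1/4$ for P-iDTOA, and set

$$
r_k=(k+3)^{-\theta},\qquad \gamma_k=(k+3)^{\theta-1},\qquad \sigma_k=\gamma_k/r_k .
$$

Thus $\sigma_k=r_k$ for P-DTOA and $\sigma_k=r_k^2$ for P-iDTOA.

The supervisors of team $m$ keep two vectors on $\underline{\mathcal A}^m$, a *recent belief* $y_k^m$ and a *holding weight* $w_k^m$. Both start at the uniform distribution $\mathbf 1/N_m$ and evolve by

$$
\begin{aligned}
x_k^m&=(1-r_k)e_{a_k^m}+r_k\mathbf 1/N_m,\\
y_{k+1}^m&=(1-\gamma_k)y_k^m+\gamma_kx_k^m,\\
w_{k+1}^m&=(w_k^m)^{1-\gamma_k}(y_k^m)^{\gamma_k}.
\end{aligned}
\tag{5}
$$

The vector $w_k^m$ is not normalized. Supervisor $s$'s estimate of $y_k^m$ is denoted by $y_k^{m,s}$. It starts at the uniform distribution and equals $y_k^m$ if $s$ supervises $m$.

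**Algorithm 1 (P-DTOA and P-iDTOA).** Start from any actions $a_0$. In each round $k\ge0$, do the following for each team $m$.

1. The team plays and reports $a_k^m$. One of its supervisors, $s$, computes
$$
p_k^m=\frac{\sigma_k}{N_m\,w_k^m(a_k^m)}.
$$
2. In P-DTOA, one uniformly chosen agent revises with probability $p_k^m$, and otherwise nobody does. In P-iDTOA, each agent revises independently with probability $p_k^m/|\mathcal I^m|$.
3. A revising agent $i$ draws $a_{k+1}^i\sim br_\tau\big(u^i(\cdot,a_k^{-i},y_k^{-m,s})\big)$, where $a_k^{-i}$ denotes its teammates' actions. The other agents keep their actions.
4. The supervisors of $m$ apply (3) and (5). The remaining supervisors update $y^{m,s}$ and $\pi^{m,s}$ by (4).

By induction, all coordinates of $y_k^m$ and $w_k^m$ are at least $r_k/N_m$. Therefore $p_k^m\le\sigma_k/r_k\le1$.

No parameter of the supervisors' rule depends on $\tau$, the utilities, or the network. The estimates $\pi_k^s$ do not influence play. We retain them so that our result concerns the same quantity as (1).

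### B. Convergence Analysis

From now on, $C$ denotes a positive constant that may change from line to line. It depends only on the numbers of teams, agents, and actions, and on $\tau$, $\overline\phi$, $|\mathcal S|$, and $B$.

**Theorem 1.** Under Assumptions 1–3, along every trajectory and for all $m$, $s$, and $k$,

$$
\|y_k^{m,s}-y_k^m\|_1+\|\pi_k^{m,s}-\pi_k^m\|_1\le Cr_k .
$$

The proof, in Appendix A, uses a contraction factor that does not depend on the lengths of the windows.

### C. TNG Analysis

Define

$$
F^m(x)=\frac{\phi^m(\cdot,x^{-m})}{\tau},\qquad
\mu_k^m=br_\tau\big(\phi^m(\cdot,y_k^{-m})\big),\qquad
\nu_k^m=\frac{w_k^m\mu_k^m}{\langle w_k^m,\mu_k^m\rangle}.
$$

With all parameters frozen, $\mu_k^m$ is the stationary law of team $m$ without pacing, and $\nu_k^m$ is its stationary law under P-DTOA.

The design is motivated by the mean dynamics $\dot y=\nu-y$ and $\frac{d}{dt}\log w=\log(y/w)$. Along these dynamics, every joint action $b$ satisfies

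$$
\frac{d}{dt}\log\big(\nu^m(b)\,y^m(b)\big)\ge F^m(\nu)(b)-\langle\nu^m,F^m(\nu)\rangle .
$$

The logarithm is at most zero, so each team has bounded regret at any temperature. The proof works directly in discrete time. Its main task is to compare actual play with $\nu_k$, although revisions become rare and the weights approach zero. Put

$$
X_k=\sum_m\frac1{w_k^m(a_k^m)},\qquad D_k=\sum_m KL(\nu_k^m\,\|\,y_k^m),
$$

and let $\mathcal F_k$ be the history just before step 2 of round $k$.

**Lemma 1.** Suppose that Assumptions 1–3 hold, and fix a team $m$. Let $g_k$ be $\mathcal F_k$-measurable vectors such that $z_k=w_k^mg_k$ satisfies

$$
\|z_k\|_\infty\le C,\qquad \|z_{k+1}-z_k\|_\infty\le C\gamma_k(X_k+D_k).
$$

Then there is a martingale $(M_K)$ with $M_0=0$ such that, for all $K\ge1$,

$$
\Big|\sum_{k<K}\langle g_k,e_{a_k^m}-\nu_k^m\rangle-M_K\Big|\le C\sum_{k<K}r_k(X_k+D_k),
\qquad
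\mathbb E M_K^2\le\frac C{\sigma_K}\sum_{k<K}\mathbb E X_k .
$$

Although $X_k$ can be of order $1/r_k$, we show that its expected time average is bounded. The terms $D_k$ are absorbed by a negative term in the regret inequality. This leads to our main result.

**Theorem 2.** Consider a ZSPTG with a supervisor network under Assumptions 1–3, and let $\tau>0$ be arbitrary. Under both P-DTOA and P-iDTOA, for every $s\in\mathcal S$,

$$
\lim_{k\to\infty}TNG(\pi_k^s)=0\quad\text{almost surely}.
$$

If $\alpha_k=1/(k+1)$, then for all $k\ge1$,

$$
\mathbb E\Big[\sup_{j\ge k}TNG(\pi_j^s)\Big]\le
\begin{cases}
Ck^{-1/3}&\text{for P-DTOA},\\
Ck^{-1/4}&\text{for P-iDTOA},
\end{cases}
$$

and $TNG(\pi_k^s)=o(k^{-\theta}\log^2k)$ almost surely. The same bounds hold for $\bar\pi_k$. The expected number of revisions in the first $k$ rounds is at most $Ck^{2\theta}$.

Lemma 1 and Theorem 2 are proved in Appendix B. The exponents do not depend on the game. We have not optimized $C$, which deteriorates as the joint action sets or $\overline\phi/\tau$ grow. Unlike in (1), however, accuracy no longer calls for a small $\tau$.

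### D. Optimality Analysis

A *utility-blind scheduler* chooses the initial actions. In each round it then selects a set of revising agents and a belief for each of them. Its choices may be random and may depend on the horizon and the entire history of all teams, but not otherwise on the utilities. The selected agents independently draw smoothed best responses to their teammates' current actions and the supplied beliefs. All other agents keep their actions.

DTOA, iDTOA, and both paced algorithms are of this form. Annealing is covered by also letting the scheduler choose a positive temperature for each revision.

**Theorem 3.** Fix a utility-blind scheduler and a horizon $K$. Let $L=\max\{1,1/\tau\}$ if the temperature is fixed at $\tau$, and let $L=4+2\log K$ if the scheduler chooses the temperatures. If $K\ge8L$, there is a ZSPTG with two teams of two binary-action agents and $\overline\phi\le2$ in which

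$$
\mathbb E\,TNG(\bar\pi_K)\ge\tfrac18\,(KL^2)^{-1/3}.
$$

The proof is in Appendix C. The game may depend on $K$, so this is a worst-case bound. Since $C$ in Theorem 2 is uniform over these games, their minimax rate at a fixed temperature is $\Theta(K^{-1/3})$, and P-DTOA attains it. Control of the temperature can improve this rate by at most a factor of order $(\log K)^{2/3}$.

## V. Byzantine Resilience

We use the following property of the checks.

**Assumption 4.** There are constants $f_0<f<f_1$, with $f$ known to the supervisors, such that the following holds in each round, conditionally on the past. Each supervisor of team $m$ receives a *fail* signal with probability at most $f_0$ if $m\in\mathcal H$, and with probability at least $f_1$ if $m\in\mathcal B$.

This is the property used in [1, Lemma 2]. In the notation of that paper, $f_0=q\eta_{FP}$ and $f_1=q[(1-p_{\rm lie})\eta_{FP}+p_{\rm lie}(1-\eta_{FN})]$.

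### A. Algorithm Design

A supervisor $s$ of team $m$ always computes (3), (5), and $p_k^m$ from the reports. It *flags* the team in those rounds in which the fraction of past rounds with a fail signal exceeds $f$. While the team is flagged, the supervisor's estimates are $y_k^{m,s}=\pi_k^{m,s}=\pi_0^m$. Otherwise they are $y_k^m$ and $\pi_k^m$. The rest of Algorithm 1 is unchanged. Flags can be withdrawn, so an early false alarm has no permanent effect.

### B. Resilience Analysis

**Theorem 4.** Under Assumptions 1–4, for either paced algorithm and every $\tau>0$, the following hold almost surely. From some round on, exactly the Byzantine teams are flagged, and $TNG_{\mathcal H}(\pi_k^s)\to0$ for every $s$. If $\alpha_k=1/(k+1)$, then $TNG_{\mathcal H}(\pi_k^s)=o(k^{-\theta}\log^2k)$.

The proof is in Appendix D. By comparison, [1, Theorem 4] gives a positive limiting bound with probability at least $1-\delta_B$, for some $\delta_B>0$. In both results, Byzantine teams enter the gap through frozen beliefs rather than through their actual play.

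## VI. Conclusions

Supervisors can remove the bias of fixed-temperature team learning by pacing revisions and supplying recent beliefs. They need no knowledge of the utilities, and with coordinated revisions they attain the optimal worst-case rate $k^{-1/3}$. Exact convergence persists under independent revisions, growing communication windows, and Byzantine misreporting. We do not know whether the exponent $1/4$ for independent revisions is optimal, nor the best dependence of the constant on the size of the game.

## Appendix

### A. Proof of Theorem 1

We prove a slightly more general statement, which is also needed in Appendix D.

**Lemma 2.** Fix a team $m$, a round $t$, and distributions $v_k$ with $\|v_{k+1}-v_k\|_1\le6\gamma_k$. Let the supervisors hold distributions $v_k^s$. Suppose that $v_k^s=v_k$ whenever $k\ge t$ and $s$ supervises $m$, and that the other supervisors follow (4). Under Assumptions 1 and 2,

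$$
\varepsilon_k:=\max_s\|v_k^s-v_k\|_1\le C_tr_k\quad\text{for all }k\ge0,
$$

where $C_t$ depends only on $|\mathcal S|$, $B$, and $t$.

*Proof.* Let $n=|\mathcal S|$. Starting from the first $t_j\ge t$, group the windows into blocks $[T_j,T_{j+1})$ of $n$ windows each. Assumption 2 gives $T_{j+1}-T_j\le C(T_j+3)^{1/3}$. Since $\theta\le1/3$, the sum of $\gamma_k$ over block $j$ is at most $Cr_{T_j}$.

Fix a block. Let $\zeta_k(s)=1$ throughout the block for the supervisors of $m$. For the other supervisors, let $\zeta_k(s)$ start at $0$ in round $T_j$ and follow (4). Induction on $k\in[T_j,T_{j+1}]$ gives

$$
\|v_k^s-v_k\|_1\le(1-\zeta_k(s))\,\varepsilon_{T_j}+6\sum_{l=T_j}^{k-1}\gamma_l.
\tag{6}
$$

The support of $\zeta_k$ is nonempty, and it never shrinks because $s\in\mathcal N_k^s$. If no edge of $G_k$ leaves the support, its members average only among themselves. The support is then unchanged, and the least positive value of $\zeta$ does not decrease. Otherwise the support grows, and the least positive value is divided by at most $n$.

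The second case occurs at most $n-1$ times. It occurs in every window that begins without full support. Hence $\zeta_{T_{j+1}}\ge n^{-n}$, and (6) yields

$$
\varepsilon_{T_{j+1}}\le(1-n^{-n})\,\varepsilon_{T_j}+Cr_{T_j}.
$$

We also have $\varepsilon_k\le2$ and $r_{T_j}/r_{T_{j+1}}\le1+C(T_j+3)^{-2/3}$. Thus $\varepsilon_{T_j}/r_{T_j}\le C_t$. Inequality (6) extends the bound to the interior of each block, and enlarging $C_t$ covers the rounds before $T_0$. ∎

Assumption 3 gives $1/\alpha_{k+1}\ge1/\alpha_k+1$, so $\alpha_k\le1/(k+1)\le3\gamma_k$. Lemma 2 with $t=0$ therefore applies to both $y_k^m$ and $\pi_k^m$. This proves Theorem 1. ∎

### B. Proofs of Lemma 1 and Theorem 2

Until we pass from $\pi_k$ to $\pi_k^s$ at the very end, the network enters only through the following consequence of Theorem 1.

> **(N)** Every belief about a team $l$ that is supplied in round $k$ is within $Cr_k$ of $y_k^l$ in $\ell_1$.

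We omit the team index when only one team is involved. The schedules satisfy

$$
\gamma_k\le\min\{\tfrac12,r_k^2\},\qquad
0\le\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\le r_k,\qquad
0\le\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\le r_k,
$$

$$
\frac1{\sigma_K}=(K+3)r_K^2,\qquad Kr_K\le\sum_{k<K}r_k\le CKr_K .
$$

Summation by parts therefore gives, for any $c_k\ge0$,

$$
\sum_{k<K}\frac{c_k-c_{k+1}}{\gamma_k}\le3c_0+\sum_{k<K}r_kc_k.
\tag{7}
$$

**Step 1: pathwise estimates.** Let $W_k=\sum_bw_k(b)$. We know that $r_k/N\le y_k(b),w_k(b)\le1$. The inequality of arithmetic and geometric means (AM–GM) gives $w_{k+1}\le(1-\gamma_k)w_k+\gamma_ky_k$, so $r_k\le W_k\le1$. Since $|F|\le C$, we have $\mu_k\ge1/C$. It follows that

$$
\frac{W_k}C\le\langle w_k,\mu_k\rangle\le W_k,\qquad
\nu_k\ge\frac{w_k}{CW_k}\ge\frac{w_k}C,\qquad
X_k\ge1,\qquad r_k(X_k+D_k)\le C.
\tag{8}
$$

**Lemma 3.** For every team and joint action $b$, the ratio $\rho_k=w_k(b)/y_k(b)$ is at most $4$, and

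$$
|w_{k+1}(b)-w_k(b)|\le8\gamma_ky_k(b),\quad
|\rho_{k+1}-\rho_k|\le C\gamma_kX_k,\quad
\|\nu_{k+1}-\nu_k\|_1\le C\gamma_k(1+D_k).
\tag{9}
$$

Moreover,

$$
\frac1{\gamma_k}\log\frac{y_{k+1}(b)}{y_k(b)}\ge\frac{\mathbf 1\{a_k=b\}}{y_k(b)}+\frac{r_k}{Ny_k(b)}-1-Cr_kX_k,
\tag{10}
$$

$$
\frac1{\gamma_k}\log\frac{\nu_{k+1}(b)}{\nu_k(b)}\ge F(x_k)(b)-\langle\nu_k,F(x_k)\rangle+\log\frac{y_k(b)}{\nu_k(b)}+KL(\nu_k\|y_k)-Cr_k.
\tag{11}
$$

*Proof.* Write $\gamma=\gamma_k$. We have $\rho_0=1$ and $\rho_{k+1}\le\rho_k^{1-\gamma}/(1-\gamma)$. Since $4^{-\gamma}\le1-\gamma$ on $[0,1/2]$, induction gives $\rho_k\le4$. Hence $w_{k+1}(b)\ge4^{-\gamma}w_k(b)\ge(1-2\gamma)w_k(b)$. Together with the AM–GM bound above, this proves the first part of (9).

Put $\xi=x_k(b)/y_k(b)-1\ge-1$, so that $y_{k+1}(b)=(1+\gamma\xi)y_k(b)$. Because $r_k/N\le y_k(b)$,

$$
|\xi|\le1/y_k(a_k)\le\min\{N/r_k,\,4X_k\}.
$$

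The second part of (9) now follows from the identity

$$
\rho_{k+1}-\rho_k=\frac{w_{k+1}(b)-w_k(b)}{y_k(b)}-\rho_{k+1}\gamma\xi .
$$

To obtain (10), use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, together with $\gamma\xi^2\le Cr_kX_k$ and $r_k/y_k(a_k)\le4r_kX_k$.

Since $F$ is linear, $F(y_{k+1})=(1-\gamma)F(y_k)+\gamma F(x_k)$. Combining this with (5) and $\nu_k\propto w_ke^{F(y_k)}$ gives the exact recursion

$$
\nu_{k+1}=\frac{\nu_ke^{\gamma d}}{\langle\nu_k,e^{\gamma d}\rangle},\qquad d=F(x_k)+\log\frac{y_k}{\nu_k}.
$$

By (8), $|d|\le C+\log(1/r_k)$. Hence $\gamma|d|\le C$ and $\gamma d^2\le Cr_k$. Taylor's formula gives

$$
\log\langle\nu_k,e^{\gamma d}\rangle\le\gamma\langle\nu_k,d\rangle+C\gamma r_k
=\gamma\big(\langle\nu_k,F(x_k)\rangle-KL(\nu_k\|y_k)+Cr_k\big),
$$

which proves (11). Finally,

$$
\|\nu_{k+1}-\nu_k\|_1\le2\langle\nu_k,|e^{\gamma d}-1|\rangle\le C\gamma\langle\nu_k,|d|\rangle\le C\gamma(1+D_k).
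$$

The last step uses $\langle\nu,|\log(y/\nu)|\rangle=KL(\nu\|y)+2\langle\nu,(\log(y/\nu))_+\rangle\le KL(\nu\|y)+2$. ∎

**Step 2: proof of Lemma 1.** Let $P_k$ be the kernel on joint actions in which one uniformly chosen agent draws a smoothed best response using the beliefs $y_k^{-m}$. By the potential property, $P_k$ depends only on the vector $F(y_k)$. It is irreducible and reversible with respect to $\mu_k$.

Let $h_k(a,b)$ be the expected time for this chain to hit $b$ from $a$, with $h_k(b,b)=0$. The mean return time to $b$ is $1/\mu_k(b)$, so conditioning on the first step gives

$$
\big((P_k-I)h_k(\cdot,b)\big)(a)=\frac{\mathbf 1\{a=b\}}{\mu_k(b)}-1.
\tag{12}
$$

The hitting times solve a nonsingular linear system. Thus $P_k$, $\mu_k$, and $h_k$ are smooth functions of $F(y_k)$, which lies in a fixed cube. They are therefore bounded and Lipschitz in $F(y_k)$, with constants $C$.

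Define

$$
U_k(a)=\frac N{\sigma_k}\sum_bz_k(b)\mu_k(b)\Big[\sum_c\nu_k(c)h_k(a,c)-h_k(a,b)\Big].
$$

By (12) and the identity $\nu_k/\mu_k=w_k/\langle w_k,\mu_k\rangle$,

$$
\frac{\sigma_k}{Nw_k(a)}\big((P_k-I)U_k\big)(a)
=\frac1{w_k(a)}\Big[\frac{\nu_k(a)}{\mu_k(a)}\langle z_k,\mu_k\rangle-z_k(a)\Big]
=\langle g_k,\nu_k\rangle-g_k(a).
\tag{13}
$$

The vector $\sigma_kU_k$ is a bounded Lipschitz function of $(z_k,\nu_k,F(y_k))$. The hypothesis on $z_k$, the bounds (9), and $\gamma_k/\sigma_k=r_k$ imply

$$
\|U_k\|_\infty\le C/\sigma_k,\qquad \|U_{k+1}-U_k\|_\infty\le Cr_k(X_k+D_k).
\tag{14}
$$

Let $Q_k$ be the law of $a_{k+1}$ given $\mathcal F_k$, and let $\bar Q_k=(1-p_k)e_{a_k}+p_kP_k(a_k,\cdot)$. We claim that

$$
\|Q_k-\bar Q_k\|_1\le Cp_kr_k.
\tag{15}
$$

For P-DTOA this follows from (N). For P-iDTOA, two or more agents revise with probability at most $p_k^2$. A given agent revises alone with probability between $(1-p_k)p_k/|\mathcal I^m|$ and $p_k/|\mathcal I^m|$. These effects add an error of at most $Cp_k^2$, and $p_k\le r_k$ in this variant. This proves (15).

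By (13), $g_k(a_k)-\langle g_k,\nu_k\rangle=U_k(a_k)-\langle\bar Q_k,U_k\rangle$. The right-hand side equals

$$
\big[U_k(a_{k+1})-\langle Q_k,U_k\rangle\big]
+\big[U_k(a_k)-U_{k+1}(a_{k+1})\big]
+(U_{k+1}-U_k)(a_{k+1})
+\langle Q_k-\bar Q_k,U_k\rangle .
$$

Let $M_K$ be the sum of the first terms over $k<K$, which is a martingale. The second terms telescope to a quantity of size at most $C/\sigma_K\le C\sum_{k<K}r_k$. By (14), (15), and $p_k\le\sigma_kX_k$, the last two terms have size at most $Cr_k(X_k+D_k)$. This proves the first assertion of the lemma.

The joint action changes with conditional probability at most $p_k$. The conditional variance of the $k$th martingale increment is therefore at most

$$
\mathbb E\big[(U_k(a_{k+1})-U_k(a_k))^2\mid\mathcal F_k\big]\le Cp_k/\sigma_k^2\le CX_k/\sigma_k .
$$

Summing over $k<K$ proves the second assertion. ∎

**Step 3: the average of $X_k$.** We show that

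$$
\sum_{k<K}\mathbb E X_k\le CK.
\tag{16}
$$

By Lemma 1 and (8), every sequence $g_k$ allowed in that lemma satisfies

$$
\Big|\mathbb E\sum_{k<K}\langle g_k,e_{a_k}-\nu_k\rangle\Big|\le CK.
\tag{17}
$$

Sum (10) over $b$ and $k<K$, and apply (7) with $c_k=\log(1/y_k(b))$. Since $r_kc_k\le C$ and $r_kX_k\le C$, we obtain $\sum_{k<K}1/y_k(a_k)\le CK$.

By Lemma 3, the sequence $g_k=e_b/y_k(b)$ is allowed in Lemma 1. Summing (17) over $b$ gives

$$
\mathbb E\sum_{k<K}R_k\le CK,\qquad\text{where } R_k=\sum_b\frac{\nu_k(b)}{y_k(b)}.
$$

By (8), $y_k\ge\nu_k/R_k\ge w_k/(CW_kR_k)$. Hence (5) implies $W_{k+1}\ge W_k^{1-\gamma_k}(CR_k)^{-\gamma_k}$. Taking reciprocals and applying AM–GM gives $1/W_{k+1}\le(1-\gamma_k)/W_k+\gamma_kCR_k$, that is,

$$
\frac1{W_k}\le CR_k+\frac1{\gamma_k}\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big).
$$

Since $r_k/W_k\le1$, inequality (7) yields $\mathbb E\sum_{k<K}1/W_k\le CK$.

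Finally, apply (17) to $g_k=1/w_k$, for which $z_k=\mathbf 1$. Here $\langle g_k,\nu_k\rangle=1/\langle w_k,\mu_k\rangle\le C/W_k$. Thus $\mathbb E\sum_{k<K}1/w_k(a_k)\le CK$, and summing over the teams proves (16).

Since $r_k$ and $\sigma_k$ decrease, summation by parts turns (16) into

$$
\sum_{k<K}r_k\mathbb E X_k\le CKr_K,\qquad \sum_{k<K}\sigma_k\mathbb E X_k\le CK^{2\theta}.
\tag{18}
$$

The second inequality is the claimed bound on the number of revisions. By (16) and Doob's $L^2$ inequality, every martingale from Lemma 1 also satisfies

$$
\mathbb E\max_{j\le K}|M_j|\le C\sqrt{K/\sigma_K}\le CKr_K.
\tag{19}
$$

**Step 4: the regret inequality.** Fix a team and a joint action $b$, and let $c_k=-\log(\nu_k(b)y_k(b))\ge0$. Add (10) and (11), and use $\log t\ge1-1/t$ with $t=y_k(b)/\nu_k(b)$. The result is

$$
\begin{aligned}
F(x_k)(b)-\langle\nu_k,F(x_k)\rangle\le{}&\frac{c_k-c_{k+1}}{\gamma_k}-\frac{r_k}{Ny_k(b)}\\
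&-\Big\langle\frac{e_b}{y_k(b)},\,e_{a_k}-\nu_k\Big\rangle-KL(\nu_k\|y_k)+Cr_kX_k .
\end{aligned}
\tag{20}
$$

We first bound the sum of the first two terms on the right. Put $\ell_k=\log(1/y_k(b))$ and $\lambda_k=\log(1/w_k(b))$. By (8), $c_k\le C+\ell_k+\lambda_k$. By (5), $\lambda_k=\ell_k+(\lambda_k-\lambda_{k+1})/\gamma_k$. Since $0\le\lambda_k\le\log(N/r_K)$ for $k\le K$, summation by parts gives

$$
\sum_{k<K}r_k(\lambda_k-\ell_k)=\sum_{k<K}\frac{\lambda_k-\lambda_{k+1}}{\sigma_k}\le\frac{\log(N/r_K)}{\sigma_K}\le CKr_K .
$$

Now use (7) and the inequality $2\ell-e^\ell/N\le2\log(2N)$, valid for all real $\ell$. We obtain

$$
\sum_{k<K}\Big[\frac{c_k-c_{k+1}}{\gamma_k}-\frac{r_k}{Ny_k(b)}\Big]
\le CKr_K+\sum_{k<K}r_k\Big(2\ell_k-\frac{e^{\ell_k}}N\Big)\le CKr_K.
\tag{21}
$$

Next we use the zero-sum property. Define $\psi_k^l=\tau^{-1}\sum_{m\ne l}\phi^{ml}(\nu_k^m,\cdot)$. For every profile $x$,

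$$
\sum_m\langle\nu_k^m,F^m(x)\rangle=\sum_l\langle\psi_k^l,x^l\rangle,
$$

and both sides vanish at $x=\nu_k$. Therefore

$$
\sum_m\langle\nu_k^m,F^m(x_k)\rangle\le\sum_l\langle\psi_k^l,e_{a_k^l}-\nu_k^l\rangle+Cr_k.
\tag{22}
$$

By (9), the sequence $\psi_k^l$ is allowed in Lemma 1 for team $l$.

Choose a joint action $b^m$ for each team, and sum (20) over $m$ and $k<K$. Use (21) and (22), and apply Lemma 1 to the sequences $e_b/y_k^m(b)$ and $\psi_k^l$. Let $\mathcal M$ be the finite family of martingales obtained in this way, over all $m$, $b$, and $l$. By linearity, $\sum_{k<K}F^m(x_k)$ differs from $KF^m(\bar\pi_K)$ by at most $CKr_K$. Hence

$$
K\sum_mF^m(\bar\pi_K)(b^m)\le C\sum_{k<K}r_kX_k+\sum_{k<K}(Cr_k-1)D_k+\sum_{M\in\mathcal M}|M_K| .
$$

The middle sum has a bounded number of positive terms, and each is at most $C$ by (8). The right-hand side does not depend on the choice of the $b^m$. Maximizing over them and using (2) gives

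$$
K\cdot TNG(\bar\pi_K)\le C\sum_{k<K}r_kX_k+C\sum_{M\in\mathcal M}|M_K|.
\tag{23}
$$

**Step 5: conclusion.** By (18), (19), and (23),

$$
\mathbb E\max_{1\le j\le K}\,j\cdot TNG(\bar\pi_j)\le CK^{1-\theta}.
$$

Apply this to the ranges $2^ik\le j\le2^{i+1}k$, for $i\ge0$, and sum the resulting geometric series. This gives

$$
\mathbb E\sup_{j\ge k}TNG(\bar\pi_j)\le Ck^{-\theta}.
$$

In particular, $\sum_{i\ge1}i^{-2}2^{i\theta}\sup_{j\ge2^i}TNG(\bar\pi_j)$ has finite expectation. Its terms therefore tend to zero almost surely, so $TNG(\bar\pi_k)=o(k^{-\theta}\log^2k)$.

For general step sizes, fix $K$. Put $\beta_k=\alpha_k\prod_{l=k+1}^{K-1}(1-\alpha_l)$ for $k<K$, and put $\beta_K=0$. Assumption 3 makes $\beta_k$ nonincreasing. Thus

$$
\pi_K=\prod_{l<K}(1-\alpha_l)\,\pi_0+\sum_{j=1}^Kj(\beta_{j-1}-\beta_j)\,\bar\pi_j
$$

is a convex combination. Since $\sum_k\alpha_k=\infty$, the weights of $\pi_0$ and of each fixed $\bar\pi_j$ tend to zero as $K\to\infty$. Convexity of the TNG gives $TNG(\pi_K)\to0$ almost surely.

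Finally, Theorem 1 gives $|TNG(\pi_k^s)-TNG(\pi_k)|\le Cr_k$. This transfers the conclusions to $\pi_k^s$ and proves Theorem 2. ∎

### C. Proof of Theorem 3

Set $\epsilon=\frac14(KL^2)^{-1/3}$. Then $KL^2\epsilon^3=1/64$ and $\epsilon\le L\epsilon\le1/8$.

We define two games, indexed by $\pm$. Both agents of team 1 have the utility

$$
\varphi_\pm(0,0)=1\pm\epsilon,\qquad \varphi_\pm(1,1)=1\mp\epsilon,\qquad \varphi_\pm(0,1)=\varphi_\pm(1,0)=0,
$$

regardless of team 2's actions. The agents of team 2 have utility zero. These games are ZSPTGs with $\phi^1=\varphi_\pm=-\phi^2$.

Let $Y=\bar\pi_K^1(0,0)$, and let $Z$ count the rounds $k<K$ in which the two actions of team 1 differ. Then

$$
TNG_+(\bar\pi_K)\ge\max\{Z/K,\;2\epsilon(1-Y)\},\qquad TNG_-(\bar\pi_K)\ge2\epsilon Y.
\tag{24}
$$

If $\mathbb E_+Z\ge\epsilon K$, then game $+$ has expected gap at least $\epsilon$, and we are done. Assume from now on that $\mathbb E_+Z<\epsilon K$.

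Consider a revision in team 1 at inverse temperature $\eta$, when the teammate's current action is $j$. The agent chooses $1-j$ with probability

$$
q_\pm=\big(1+e^{\eta\varphi_\pm(j,j)}\big)^{-1}\le\tfrac12 .
$$

The two log-odds differ by $2\eta\epsilon$. The second derivative of $t\mapsto\log(1+e^t)$ is at most $e^t/(1+e^t)$. Taylor's formula therefore bounds the relative entropy of the two Bernoulli laws by $2\eta^2\epsilon^2\max\{q_+,q_-\}$.

If $\eta\le L$, then $\max\{q_+,q_-\}\le e^{2\eta\epsilon}q_+\le3q_+$. The case $\eta>L$ occurs only when $L=4+2\log K$, and then

$$
\eta^2\max\{q_+,q_-\}\le\eta^2e^{-\eta/2}\le L^2e^{-L/2}\le L^2/K.
$$

In both cases, the relative entropy contributed by the revision is at most

$$
2L^2\epsilon^2(3q_++1/K).
\tag{25}
$$

We claim that in game $+$, given the scheduler's choices in a round, the next actions of team 1 differ with probability at least half the sum of $q_+$ over its revising agents. With one revising agent, the probability equals $q_+$. With two, write $q,q'\le1/2$ for their values of $q_+$. If the current actions agree, the probability is $q+q'-2qq'\ge(q+q')/2$. If they differ, it is $1-q-q'+2qq'\ge1/2\ge(q+q')/2$. This proves the claim.

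Let $\mathbb P_\pm$ be the laws of the history up to $a_{K-1}$, including the scheduler's choices. Given the past, those choices and the draws of team 2 have the same law in both games. Team 1 makes at most $2K$ revisions. The chain rule, (25), and the claim give

$$
KL(\mathbb P_+\|\mathbb P_-)\le2L^2\epsilon^2(6\,\mathbb E_+Z+2)\le\frac{12}{64}+\frac4{64}=\frac14 .
$$

By Pinsker's inequality, $\mathbb E_+Y-\mathbb E_-Y\le1/2$. By (24), the two expected gaps sum to at least $\epsilon$. One of them is therefore at least $\epsilon/2=\frac18(KL^2)^{-1/3}$. ∎

### D. Proof of Theorem 4

Apply the strong law for bounded martingale differences to the fail signals. Almost surely, the fail frequency has upper limit at most $f_0$ for an honest team and lower limit at least $f_1$ for a Byzantine team. Hence there is an almost surely finite round $T^*$ from which all flags are correct.

Form a reduced game by replacing each Byzantine team $l$ with one agent who has one action, and by evaluating all payoffs at $\pi_0^l$. The reduced game is a ZSPTG with the same bound $\overline\phi$. Its TNG equals the original $TNG_{\mathcal H}$ with the Byzantine strategies set to $\pi_0^l$.

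Define the *targets* of the supervisors' estimates to be $y_k^m$ and $\pi_k^m$ for an honest team $m$, and $\pi_0^l$ for a Byzantine team $l$. Fix an integer $t$. On the event $\{T^*\le t\}$, Lemma 2 shows that every estimate is within $C_tr_k$ of its target in every round $k$.

Run an auxiliary process with the same random draws and one change. Whenever a belief supplied to an honest agent is farther than $C_tr_k$ from its target, supply the target instead. In this process, the honest teams follow the paced dynamics in the reduced game, and (N) holds with constant $C_t$ on every trajectory. Include the past checks and Byzantine behavior in $\mathcal F_k$. Appendix B then applies and gives its almost sure conclusions for $\pi_k$ in the reduced game.

On $\{T^*\le t\}$ no replacement is ever made, so the two processes coincide. On this event $\pi_k^s$ is also within $C_tr_k$ of its target, team by team. Since $TNG_{\mathcal H}$ is Lipschitz, the conclusions of Theorem 4 hold almost surely on $\{T^*\le t\}$. Taking the union over $t$ proves the theorem. ∎
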